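# The Price of Asymmetry in Hierarchical Topic Extraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A topic hierarchy can be extracted from a document collection by thresholding the asymmetric similarity $|A\cap B|/|A|$ between terms at $k$ values, which gives $k$ nested directed graphs. We ask which nested graphs occur, and how many documents it takes to produce them, when the thresholds may be chosen along with the collection. We characterize the sequences that occur by a condition that can be tested in polynomial time. For $m$ terms and every fixed $k\ge2$, the worst-case number of documents is $\Theta(m^{k+1})$, and the best margin that can always be kept between similarities and thresholds is $\Theta(m^{-k-1})$. Each level of the hierarchy therefore costs a factor of $m$. Reproducing the complete ranking of the similarities takes $m^m2^{\pm O(m)}$ documents in the worst case. For the symmetric Jaccard measure, by contrast, $O(km^2)$ documents suffice for any $k$ levels and $O(m^4)$ for any ranking. Finally, if only the strongly connected components and the arcs between them are prescribed, then every nested hierarchy occurs, and $O(km^3)$ documents suffice.

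## Categories and Subject Descriptors

H.3.3 [Information Search and Retrieval]: Clustering; G.2.1 [Combinatorics]

## General Terms

Algorithms, Theory

## Keywords

Asymmetric Similarity, Topic Hierarchies, Realizability

## 1. INTRODUCTION

A general term tends to occur wherever a specialized one does, while the converse often fails. Gollapudi and Panigrahy [6] extract topics from this effect. For terms with document sets $A$ and $B$ they use the measure

$$sim_A(A,B)=\frac{|A\cap B|}{|A|}$$

and keep an arc when the similarity reaches a threshold. The strongly connected components of the resulting graph are the topics, and contracting them gives the *kernel-DAG*. Raising the threshold splits topics into sub-topics. Their experiments use five thresholds.

Behind the hierarchy is thus a nested sequence of directed graphs. In this paper we study the inverse problem. Given such a sequence, is there a collection that produces it? If so, how large must the collection be, and how close must its similarities come to the thresholds? The size says how far a corpus can be shrunk, even with synthetic documents, without changing its graphs. The distance to the thresholds is the estimation error that the graphs are guaranteed to tolerate, which matters when similarities are obtained by hashing.

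The $k$ graphs can be written down in $O(m^2\log k)$ bits, and a document carries $m$ bits. One might therefore expect additional thresholds to be nearly free. We show that each one multiplies the worst-case cost by $m$.

### 1.1 Contributions of this Study

Throughout, $k\ge 2$ and the thresholds are chosen together with the collection. Our constructions allow the lowest threshold to be any fixed number in $(0,1)$. Our impossibility results hold for every choice of thresholds.

We first characterize the nested graphs that occur (Theorem 1). Let $N(m,k)$ be the number of documents needed for the hardest of them. Our main result (Theorem 5) is that for $2\le k\le m^2$,

$$N(m,k)=m\binom{m+k}{k}\,2^{\pm O(\min(m,k))}.$$

Table 1 lists its two extreme cases and our other results. The upper bound on the margin in the first row also holds when terms carry arbitrary nonnegative weights, such as TFIDF scores. So the phenomenon does not depend on frequencies being integers.

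| What is prescribed | Which instances occur | Documents | Margin |
|---|---|---|---|
| $k$ graphs of $sim_A$, $k$ fixed | see Theorem 1 | $\Theta(m^{k+1})$ | $\Theta(m^{-k-1})$ |
| Ranking of all values of $sim_A$ | see Theorem 1 | $m^m2^{\pm O(m)}$ | |
| $k$ Jaccard graphs | all | $O(km^2)$ | $\Omega(1/(km))$ |
| $k$ kernel-DAGs of $sim_A$ | all | $O(km^3)$ | $\Omega(1/(km^2))$ |

Table 1: Worst-case cost of a hierarchy on $m$ terms

### 1.2 Related Work

The closest work is that of Lai, Endrullis and Moss [8], who treat a single threshold. They prove that a directed graph occurs exactly when it has no cycle of one-way arcs. At threshold $1/2$ their construction uses $O(m2^m)$ points, and they ask for the smallest possible number. Like them, we start from pairwise independent sets and perturb the sizes and intersections. Our subject is the interaction between thresholds, which creates new obstructions and causes the growth in $k$. For every fixed $k$ our collections have polynomial size.

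Similar questions are classical for majority voting. McGarvey [9] showed that every tournament is a majority relation, Erdős and Moser [5] settled the order of the number of voters needed, and Alon [1] settled the order of the best margin. Carlsson, Mémoli, Ribeiro and Segarra [4] study hierarchies of strongly connected components for arbitrary asymmetric dissimilarities.

Several of our tools are borrowed. The condition in Theorem 1 is a cancellation condition of the kind introduced by Scott [11] for additive measurement; see also [3]. The rounding in Lemma 1 is the linear algebra method of Beck and Fiala [2]. Bounding a representation by Cramer's rule, and matching the bound by a recursive construction, is familiar from the weights of threshold gates [7].

## 2. MODELS AND PRELIMINARIES

The terms form the set $V=\{1,\dots,m\}$. A *collection* of $n$ documents gives each term $u$ a nonempty set $D_u\subseteq\{1,\dots,n\}$. We write

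$$f_u=|D_u|,\qquad f_{uv}=|D_u\cap D_v|,\qquad sim_A(u,v)=f_{uv}/f_u.$$

In a *weighted collection*, term $u$ has a weight $\omega_{ud}\ge0$ in document $d$. Here $D_u=\{(d,h):0\le h<\omega_{ud}\}$, size means total length, and we require $f_u>0$. Thus $f_{uv}=\sum_d\min(\omega_{ud},\omega_{vd})$ is the usual bag intersection.

*Definition 1.* A *$k$-level pattern* $\ell$ gives each ordered pair of distinct terms a level in $\{0,\dots,k\}$. It encodes the graphs $G_1\supseteq\dots\supseteq G_k$, where $G_a$ consists of the pairs of level at least $a$. A collection with thresholds $0<\theta_1<\dots<\theta_k\le1$ *realizes* $\ell$ if, for all $u\ne v$ and all $a$,

$$sim_A(u,v)\ge\theta_a\iff \ell(u,v)\ge a.$$

The *margin* of the realization is $\min_{u\ne v,\,a}|sim_A(u,v)-\theta_a|$.

The pair $(u,v)$ has *type* $(i,j)$ if $\ell(u,v)=i$ and $\ell(v,u)=j$. A *ranking* is a pattern with $k=m(m-1)-1$ in which all levels are distinct.

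Formally, $N(m,k)$ is the least $n$ such that every realizable $k$-level pattern on $m$ terms has an unweighted realization with at most $n$ documents. We define $\mu(m,k)$ as the minimum, over these patterns, of the supremum of the margins of their weighted realizations.

*Definition 2.* A *scale* for $\ell$ consists of reals $x_1,\dots,x_m$ and $t_1<\dots<t_k$ such that, with $t_0=-\infty$ and $t_{k+1}=+\infty$,

$$x_u+t_{\ell(u,v)}<x_v+t_{\ell(v,u)+1}\qquad\text{for all }u\ne v. \tag{1}$$

Every weighted realization gives a scale, namely $x_u=\ln f_u$ and $t_a=\ln\theta_a$. Indeed, if both sides of (1) are finite, then $\theta_{\ell(u,v)}f_u\le f_{uv}<\theta_{\ell(v,u)+1}f_v$.

It is also easy to produce patterns that have a scale. For any $x$, any increasing $t$ and any reals $y_{uv}=y_{vu}$, the pair $(x,t)$ is a scale for

$$\ell(u,v)=|\{a\in\{1,\dots,k\}: x_u+t_a\le y_{uv}\}|. \tag{2}$$

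Given a scale, the *window* of $\{u,v\}$ is the interval with ends

$$\alpha_{uv}=\max(x_u+t_{\ell(u,v)},\ x_v+t_{\ell(v,u)}),\qquad \beta_{uv}=\min(x_u+t_{\ell(u,v)+1},\ x_v+t_{\ell(v,u)+1}).$$

By (1), $\alpha_{uv}<\beta_{uv}$. An end is infinite only for the types $(0,0)$ and $(k,k)$. In those cases we move the infinite end to distance $m$ from the finite one. The *width* is then $w_{uv}=\beta_{uv}-\alpha_{uv}$.

### 2.1 Overview of our approach

The upper bound has two phases.

1. We find a scale with small coordinates. Its constraint matrix consists of two totally unimodular blocks, and this is the source of the binomial coefficient (Section 4).
2. We turn the scale into document sets, one term at a time, rounding most accurately for the pairs with the narrowest windows (Section 3).

For the lower bound with few thresholds, each level forces the gaps between log-frequencies to grow by a factor of order $m/k$. A geometric argument then limits their total (Section 5).

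## 3. FROM SCALES TO COLLECTIONS

Fix $\theta\in(0,1)$ and put $\eta=\theta(1-\theta)\le1/4$. Constants in our constructions depend only on $\theta$. Taking $\theta=1/2$ makes them absolute.

### 3.1 Sets with prescribed intersections

**LEMMA 1.** Let $R\ge m$ and $n\ge 8mR/\eta^2$. Let integers $f_u$ and reals $z_{uv}$, for $u<v$, satisfy $|f_u-\theta n|\le R$ and $|z_{uv}-\theta^2n|\le R$. For each $v$, let $r_v$ be a permutation of $\{1,\dots,v-1\}$. Then there are sets $D_u\subseteq\{1,\dots,n\}$ of sizes $f_u$ with

$$|f_{uv}-z_{uv}|\le r_v(u)+1\qquad\text{for all }u<v.$$

**PROOF.** Take any $D_1$ of size $f_1$. Suppose that $D_1,\dots,D_{v-1}$ have been built. We first find a fractional version of $D_v$.

Let $\chi_u=\mathbf 1_{D_u}-(f_u/n)\mathbf 1$ for $u<v$, and let $\Gamma$ be the Gram matrix of these vectors. Its diagonal entries are $f_u(1-f_u/n)\ge\eta n-R$. For any two terms, $|f_uf_{u'}/n-\theta^2n|\le2R$. For two sets already built, $|f_{uu'}-\theta^2n|\le R+m\le2R$. So the off-diagonal entries $f_{uu'}-f_uf_{u'}/n$ have absolute value at most $4R$.

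Looking at a largest coordinate of a vector $c$, we obtain

$$\|\Gamma c\|_\infty\ge(\eta n-4mR)\|c\|_\infty\ge(7mR/\eta)\|c\|_\infty .$$

Put $b_u=z_{uv}-f_uf_v/n$, so that $|b_u|\le3R$. The system $\Gamma c=b$ has a solution with $\|c\|_\infty\le3\eta/(7m)$. Define

$$y=(f_v/n)\mathbf 1+\sum_{u<v}c_u\chi_u .$$

Every coordinate of $y$ is within $R/n+3\eta/7<\eta$ of $\theta$, so $y\in[0,1]^n$. Also

$$\langle y,\mathbf 1\rangle=f_v,\qquad \langle y,\mathbf 1_{D_u}\rangle=z_{uv}\quad(u<v).$$

We now round $y$. Give the first equation index $0$, and give the equation for $u$ index $r_v(u)$. While $y$ has $p\ge2$ fractional coordinates, choose a nonzero direction supported on them that preserves the equations of index at most $p-2$. One exists because there are at most $p-1$ such equations. Move in that direction until another coordinate reaches $0$ or $1$.

Equation $0$ always holds and $f_v$ is an integer, so $p$ is never $1$. The process therefore ends at the indicator of a set $D_v$ of size $f_v$. The equation of index $r$ still holds at the first moment when $p\le r+1$. Afterwards at most $r+1$ coordinates change, each by less than $1$ in total. $\square$

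### 3.2 The construction

Algorithm 1 shrinks a scale, exponentiates it, and aims each intersection at the middle of its window. Its parameters $W$ and $K$ are specified in Lemma 2.

---

**Algorithm 1** BUILDCOLLECTION$(\ell,x,t,W,K)$

1. Set $\lambda=16K/\theta^2$, $R=6\lambda W$, $n=\lceil8mR/\eta^2\rceil$ and $E(s)=\theta^2ne^{\lambda s/n}$.
2. Set $\theta_a=\theta e^{\lambda t_a/n}$, and let $f_u$ be an integer nearest to $E(x_u)/\theta$.
3. Set $z_{uv}=E((\alpha_{uv}+\beta_{uv})/2)$.
4. Let $r_v$ rank the terms $u<v$ by increasing width $w_{uv}$.
5. Return the thresholds $\theta_a$ and the sets given by Lemma 1.

---

**LEMMA 2.** Suppose that $\ell$ has a scale with $t_1=0$ whose coordinates have absolute value at most $W$, where $W\ge m$. Let $K\ge1$ be such that, for every term $v$ and every $w>0$, at most $Kw$ terms $u$ have $w_{uv}\le w$. Then Algorithm 1 realizes $\ell$ with $\theta_1=\theta$, with $O(KmW)$ documents, and with margin $\Omega(\min w_{uv}/(mW))$.

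**PROOF.** All windows lie in $[-3W,3W]$. On this interval $|\lambda s/n|\le\eta^2/16$, so

$$8K=\theta^2\lambda/2\le E'(s)\le2\theta^2\lambda .$$

It follows that $|f_u-\theta n|\le2\lambda W+1/2\le R$ and $|z_{uv}-\theta^2n|\le R$. Thus Lemma 1 applies. Moreover $\theta=\theta_1<\dots<\theta_k\le\theta(1+\eta)<1$, and

$$|\theta_af_u-E(x_u+t_a)|\le1/2 .$$

The hypothesis on widths gives $1\le r_v(u)\le Kw_{uv}$ for $u<v$. So every pair has $|f_{uv}-z_{uv}|\le2Kw_{uv}$. The bound on $E'$ puts $z_{uv}$ at distance at least $4Kw_{uv}$ from both $E(\alpha_{uv})$ and $E(\beta_{uv})$.

Consider any ordered pair $(u,v)$ and any $a\in\{1,\dots,k\}$. If $a\le\ell(u,v)$, then $x_u+t_a\le\alpha_{uv}$, and

$$f_{uv}-\theta_af_u\ge4Kw_{uv}-2Kw_{uv}-1/2\ge Kw_{uv}.$$

If $a>\ell(u,v)$, then $x_u+t_a\ge\beta_{uv}$, and in the same way $\theta_af_u-f_{uv}\ge Kw_{uv}$. Dividing by $f_u\le n=O(KmW)$ completes the proof. $\square$

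### 3.3 Which patterns occur

Around a cycle of terms, the product of the similarities is the same in both directions. The forward similarities therefore cannot be paired with the backward ones so that each exceeds its partner. We show that this restriction, applied to unions of cycles, is the only one. Write $\bar e$ for the reverse of an ordered pair $e$.

*Definition 3.* An *obstruction* is a nonempty list $e_1,\dots,e_r$ of ordered pairs of distinct terms, with repetitions allowed, such that

1. every term occurs equally often as a first and as a second entry, and
2. for some permutation $\pi$, we have $\ell(e_i)>\ell(\bar e_{\pi(i)})$ for all $i$.

For example, let $k=2$ and let $(u,v),(v,w),(w,u)$ have types $(2,0),(1,0),(1,1)$. Neither $G_1$ nor $G_2$ has a cycle of one-way arcs, so each occurs separately by [8]. But the forward levels $2,1,1$ exceed the backward levels $1,0,0$, so the triangle is an obstruction.

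**THEOREM 1.** The following are equivalent, and can be decided in time polynomial in $m$ and $k$: (a) $\ell$ is realized by a collection; (b) $\ell$ is realized by a weighted collection; (c) $\ell$ has a scale; (d) $\ell$ has no obstruction.

**PROOF.** Clearly (a) implies (b), and Section 2 shows that (b) implies (c). A scale can be translated so that $t_1=0$, and it then satisfies Lemma 2 for large $K$ and $W$. So (c) implies (a). Condition (c) is a system of strict homogeneous linear inequalities and can be tested by linear programming.

Suppose that $\ell$ has both a scale and an obstruction. Then $\ell(e_i)\ge1$ and $\ell(\bar e_i)<k$ for all $i$. Summing (1) over the list cancels the $x$ variables and gives

$$\sum_i t_{\ell(e_i)}<\sum_i t_{\ell(\bar e_i)+1}.$$

This contradicts $\ell(e_i)\ge\ell(\bar e_{\pi(i)})+1$. So (c) implies (d).

For the converse we use Gordan's theorem [10]: for a rational matrix $M$, either $Mp>0$ has a solution, or a nontrivial nonnegative integer combination of the rows vanishes. If there is no scale, we obtain pairs $e_i=(u_i,v_i)$ with $\ell(e_i)\ge1$ and $\ell(\bar e_i)<k$, and integers $\nu_a\ge0$, giving a nontrivial identity

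$$\sum_i\left(x_{v_i}-x_{u_i}+t_{\ell(\bar e_i)+1}-t_{\ell(e_i)}\right)+\sum_{a<k}\nu_a(t_{a+1}-t_a)\equiv0 .$$

The coefficients of the $x$ variables give the first property of an obstruction. For $1\le c<k$, substitute $x=0$, $t_a=0$ for $a\le c$, and $t_a=1$ for $a>c$. This gives

$$|\{i:\ell(e_i)>c\}|=|\{i:\ell(\bar e_i)+1>c\}|+\nu_c .$$

The list is nonempty, since otherwise every $\nu_c$ would vanish too. These equations also show that the $j$-th largest of the numbers $\ell(e_i)$ is at least the $j$-th largest of the numbers $\ell(\bar e_i)+1$, for every $j$. This defines $\pi$. $\square$

Theorem 1 implies that $N(m,k)$ is nondecreasing in both arguments, and that $\mu(m,k)$ is nonincreasing in $m$. Indeed, a scale extends to a new term whose pairs all have type $(0,0)$, and to an unused top level with a large value of $t$. Any realization of the extended pattern restricts to one of the original.

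## 4. AN UPPER BOUND ON THE COLLECTION SIZE

We now bound the size of a scale. Put $B=\binom{m+k-2}{k-1}$.

**LEMMA 3.** If $\ell$ has a scale, then it has one with $x_1=t_1=0$ in which

1. the $mk$ sums $x_u+t_a$ differ pairwise by at least $1$,
2. $t_{a+1}-t_a\ge m$ for $1\le a<k$, and
3. all coordinates have absolute value at most $kmB$.

**PROOF.** Perturb a scale so that the $mk$ sums are distinct, and translate it so that $x_1=t_1=0$. Any $(x,t)$ that puts these sums in the same order is again a scale.

In the remaining $m+k-2$ variables, consider the polyhedron defined by requiring that each sum exceed its predecessor in this order by at least $1$, and that $t_{a+1}-t_a\ge m$. It contains a large multiple of the given scale. It contains no line, because along the direction of such a line all the sums would equal $x_1+t_1=0$. Hence it has a vertex.

This vertex solves a system $Mp=b$, where $M$ is a nonsingular integer matrix of order $m+k-2$. At most $k-1$ entries of $b$ equal $m$ and the others equal $1$. Thus $\|b\|_1\le km$.

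Split the columns of $M$ into an $x$ block and a $t$ block. Within either block, each row has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Every minor of such a block is $0$ or $\pm1$ [10].

Now take a minor of $M$ that uses $i\le m-1$ columns from the first block and $j\le k-1$ from the second. Laplace expansion along the first $i$ columns writes it as a sum of $\binom{i+j}{j}\le B$ terms, each $0$ or $\pm1$. So every cofactor of $M$ has absolute value at most $B$. Since $|\det M|\ge1$, Cramer's rule gives $\|p\|_\infty\le B\|b\|_1\le kmB$. $\square$

**THEOREM 2.** For fixed $\theta\in(0,1)$, every realizable $k$-level pattern has a realization with $\theta_1=\theta$, with $O(k^2m^2B)$ documents, and with margin $\Omega(1/(km^2B))$.

**PROOF.** We apply Lemma 2 to the scale of Lemma 3, with $W=kmB$ and $K=2k$. All widths are at least $1$. The condition on $K$ is trivial for $w\ge m$.

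Suppose that $w_{uv}\le w<m$. Then neither end of the window was moved, and its ends cannot be two sums of the same term. So one end is a sum $x_v+t_a$ and the other is a sum $x_u+t_{a'}$. Each of the $k$ sums of $v$ has at most $2w$ other sums within distance $w$. Hence at most $2kw$ terms $u$ qualify. $\square$

## 5. LOWER BOUNDS

### 5.1 Few thresholds

Let $q\ge2$ and $s\ge1$. Our first pattern has a path of terms $v_0,\dots,v_{kq}$, cut into $k$ segments of $q$ steps each. It also has four groups $L^+,L^-,H^+,H^-$ of $s$ terms each. Put $L=L^+\cup L^-$ and $H=H^+\cup H^-$. The types are as follows.

1. Each step $(v_{i-1},v_i)$ of segment $a$ has type $(a,0)$.
2. For $a<k$, the pair $(v_{(a-1)q},v_{aq})$ of ends of segment $a$ has type $(a,1)$.
3. The pairs $(u,v_0)$ with $u\in L$, and $(v_{kq},u)$ with $u\in H$, have type $(1,0)$.
4. Any two terms of $L\cup H$ with opposite signs have type $(k,k)$.

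All remaining pairs have type $(0,0)$.

**THEOREM 3.** This pattern on $kq+4s+1$ terms is realizable. Whatever the thresholds, every unweighted realization has at least $sq^k$ documents, and every weighted realization has margin at most $1/(sq^k)$.

**PROOF.** Types $(0,0)$ and $(k,k)$ place no constraint on a scale. For the other pairs $(u,v)$, condition (1) reads

$$x_v-x_u>t_a-t_1\qquad\text{for type }(a,0), \tag{3}$$

$$t_a-t_2<x_v-x_u<t_{a+1}-t_1\qquad\text{for type }(a,1). \tag{4}$$

Take $t_1=0$ and $t_{a+1}=q(t_a+1)+1$. Let $x$ increase by $t_a+1$ at each step of segment $a$. Place $L$ one unit below $v_0$, and $H$ one unit above $v_{kq}$. This is a scale, so the pattern is realizable by Theorem 1.

Now fix any weighted realization. Put $x_u=\ln f_u$, $t_a=\ln\theta_a$ and $\theta=\theta_1$.

*Each level amplifies the gaps.* By (3), frequencies increase from $L$, along the path, to $H$. Let $\sigma_a$ be the total increase of $x$ along segment $a$. Let $\delta>0$ be the smallest increase at a step of segment $1$, attained at $(v_{j-1},v_j)$. Then $\sigma_1\ge q\delta$. By (3) and (4), each step of segment $a+1$ exceeds $t_{a+1}-t_1>\sigma_a$. Therefore

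$$\sigma_k\ge q^k\delta. \tag{5}$$

*The total gap is small.* Let $F_L$ and $F_H$ be the sums of the frequencies over $L$ and $H$. Since $|L|=|H|$, we have $\ln(F_H/F_L)\ge\sigma_k$. Define

$$\xi=\sum_{u\in L^+}\mathbf 1_{D_u}-\sum_{u\in L^-}\mathbf 1_{D_u},\qquad \zeta=\sum_{u\in H^+}\mathbf 1_{D_u}-\sum_{u\in H^-}\mathbf 1_{D_u}.$$

Distinct terms of $L\cup H$ satisfy $f_{uv}\le\theta\min(f_u,f_v)$ if their signs agree, and $f_{uv}\ge\theta\max(f_u,f_v)$ otherwise. Hence

$$\|\xi\|_2^2\le\sum_{u\in L}f_u\bigl(1+(s-1)\theta-s\theta\bigr)\le F_L,$$

and likewise $\|\zeta\|_2^2\le F_H$.

Each term of $H$ has $s$ terms of opposite sign in $L$, and each term of $L$ has $s$ terms of the same sign in $H$. This gives $-\langle\xi,\zeta\rangle\ge\theta s(F_H-F_L)$. By the Cauchy–Schwarz inequality,

$$\theta s(F_H-F_L)\le\sqrt{F_LF_H}.$$

Since $\ln r\le\sqrt r-1/\sqrt r$ for $r\ge1$, we get $\theta s\sigma_k\le1$. Together with (5), this yields

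$$\theta\delta\le\frac1{sq^k}. \tag{6}$$

*The margin.* The step $(v_{j-1},v_j)$ has type $(1,0)$, so

$$\theta>sim_A(v_j,v_{j-1})=e^{-\delta}sim_A(v_{j-1},v_j)\ge\theta(1-\delta).$$

The margin is at most $\theta\delta$, and (6) applies.

*The number of documents.* Suppose that the collection is unweighted. Then $f_{v_{j-1}}\le f_{v_j}-1$, which implies $f_{v_j}\ge1/\delta$. Since $k\ge2$, segment $k$ starts at or after $v_j$. By (5) and (6), every $u\in H$ has

$$f_u\ge f_{v_j}e^{\sigma_k}\ge\frac{1+q^k\delta}{\delta}\ge q^k(\theta s+1).$$

Let $c_d$ count the terms of $H^+$ in document $d$, and let $F=\sum_dc_d=\sum_{u\in H^+}f_u$. Pairs inside $H^+$ have type $(0,0)$, so $\sum_dc_d^2\le F(1+\theta s)$. Finally $F^2\le n\sum_dc_d^2$, and hence

$$n\ge \frac{F}{1+\theta s}\ge sq^k.\qquad\square$$

### 5.2 Many thresholds

The previous pattern spends several terms on each level. When $k$ exceeds $m$, we instead spend several levels on each term.

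**THEOREM 4.** Let $m\ge3$ and $1\le b\le m-1$. Some realizable pattern with at most $2bm$ levels needs at least

$$P=\prod_{i=1}^{m-2}\min(b,i)\ \ge\ b^{m-2}e^{-b}$$

documents. For $b=m-1$ the pattern is a ranking, and $P=(m-2)!$.

**PROOF.** For $2\le j\le m$, let $S_j$ be the set of pairs $(i,j)$ with $\max(1,j-b)\le i<j$. Call these pairs *selected*. Choose $x_1<\dots<x_m$ so that

$$x_{j+1}-x_j>\sum_{(i,j)\in S_j}(x_j-x_i)\qquad(2\le j<m).$$

To a selected pair we attach the interval $J_{ij}=[y_{ij}-x_j,\ y_{ij}-x_i]$. Its length is $x_j-x_i$, and we can place it anywhere by choosing $y_{ij}$.

Place the intervals of $S_m$ disjointly. Then, for $j=m-1,\dots,2$, place the intervals of $S_j$ disjointly in the interior of $J_{j,j+1}$. All endpoints are distinct. Put one value $t_a$ in each gap between consecutive endpoints, which uses fewer than $2bm$ values.

Define $\ell$ by (2), taking $y$ so small on unselected pairs that they have type $(0,0)$. This pattern has a scale and is therefore realizable. The selected pairs and their reverses all have distinct levels, ordered as the endpoints are. If $b=m-1$, every pair is selected and $\ell$ is a ranking.

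Consider any unweighted realization. A selected pair has $\ell(i,j)>\ell(j,i)$, so $f_{ij}>0$ and $f_i<f_j$. The intervals

$$[\ln sim_A(j,i),\ \ln sim_A(i,j)]$$

have lengths $\ln(f_j/f_i)$. They are nested or disjoint exactly as the $J_{ij}$ are. Writing $d_j=\ln(f_j/f_{j-1})$, we obtain

$$d_{j+1}\ge\sum_{(i,j)\in S_j}\ln(f_j/f_i)\ge\min(b,j-1)\,d_j .$$

So $d_m\ge Pd_2\ge P/f_2$, and $n\ge f_m\ge f_2e^{d_m}\ge P$. The estimate for $P$ follows from $b!/b^b\ge e^{-b}$. $\square$

### 5.3 Matching the bounds

**THEOREM 5.**

1. For $2\le k\le m^2$, we have $N(m,k)=m\binom{m+k}k2^{\pm O(\min(m,k))}$, with absolute constants.
2. For fixed $k\ge2$, we have $N(m,k)=\Theta(m^{k+1})$ and $\mu(m,k)=\Theta(m^{-k-1})$.
3. For $m\ge3$, every realizable ranking can be realized with $O(m^5(em)^m)$ documents, and some realizable ranking needs at least $(m-2)!$.

**PROOF.** Since $B\le\frac km\binom{m+k}k$, Theorem 2 gives $N(m,k)=O\bigl(k^3m\binom{m+k}k\bigr)$. For $k\le m^2$ we have $k^3=2^{O(\min(m,k))}$. This is the upper bound in part 1. The lower bound has three ranges.

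If $k\le m/8$, use Theorem 3 with $q=\lfloor m/(2k)\rfloor$ and $s=\lfloor(m-2)/8\rfloor$. The pattern has at most $m$ terms, so

$$N(m,k)\ge\frac m{32}\left(\frac m{4k}\right)^k,\qquad \mu(m,k)\le\frac{32}m\left(\frac{4k}m\right)^k. \tag{7}$$

This suffices because $\binom{m+k}k\le(2em/k)^k$.

If $m/8<k<4m$, then $m\binom{m+k}k=2^{O(\min(m,k))}$, and there is nothing to prove.

If $4m\le k\le m^2$, use Theorem 4 with $b=\lfloor k/(2m)\rfloor$. It gives $N(m,k)\ge(k/(4m))^mm^{-2}e^{-m}$. This suffices because $\binom{m+k}k\le(2ek/m)^m$.

Part 2 follows from (7), Theorem 2 and $B\le m^{k-1}$. For part 3, a ranking has $k<m^2$ and

$$B=\binom{m^2-3}{m-1}\le \frac{m^{2m-1}}{m!}\le \frac{(em)^m}{m}.$$

Now apply Theorems 2 and 4. $\square$

## 6. HIERARCHIES WITH SMALL COLLECTIONS

The exponent in Theorem 5 stops growing with $k$ if the measure is symmetric. It also stops growing if we keep only the kernel-DAGs.

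### 6.1 Symmetric similarity measures

**THEOREM 6.** Any $k$ nested undirected graphs on $m$ terms are the threshold graphs of the Jaccard similarity $|D_u\cap D_v|/|D_u\cup D_v|$ in a collection of $O(km^2)$ documents, with margin $\Omega(1/(km))$. In particular, any strict ordering of the unordered pairs is produced by $O(m^4)$ documents.

**PROOF.** The graphs define a symmetric pattern. It has the scale $x=0$, $t_a=(a-1)m$, in which every width is $m$. Apply Lemma 2 with $K=1$ and $W=km$.

The resulting frequencies are all equal. So the Jaccard similarity is $g(sim_A)$, where $g(z)=z/(2-z)$. Since $g'\ge1/2$ on $[0,1]$, the thresholds $g(\theta_a)$ give the same graphs with at least half the margin. An ordering of the pairs needs fewer than $m^2$ thresholds. $\square$

### 6.2 Kernel-DAGs

The *topics of level $a$* are the strongly connected components of $G_a$. We regard $V$ as the only topic of level $0$. The kernel-DAG of $G_a$ has an arc from one topic to another when $G_a$ has an arc from a term of the first to a term of the second.

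**THEOREM 7.** Let $G_1\supseteq\dots\supseteq G_k$ be any directed graphs on $m$ terms, realizable or not. Some collection of $O(km^3)$ documents, with suitable thresholds, has exactly the same topics and kernel-DAG at every level. Its margin is $\Omega(1/(km^2))$.

**PROOF.** Enlarge each $G_a$ by adding all arcs inside its topics, and all arcs from $X$ to $Y$ whenever $(X,Y)$ is an arc of its kernel-DAG. The graphs remain nested and their kernel-DAGs do not change. Let $\rho$ be the resulting pattern, and put $\Delta(u,v)=\rho(u,v)-\rho(v,u)$. Two terms share a topic of level $a$ exactly when $\min(\rho(u,v),\rho(v,u))\ge a$.

Given integers $x_u$, call a pair *tight* if $x_v-x_u=\Delta(u,v)$. This relation is symmetric. We construct $x$ so that

- (i) $x_v-x_u\ge\Delta(u,v)$ whenever $\Delta(u,v)>0$, and
- (ii) every topic is connected by the tight pairs inside it.

We work inside the topics of level $a$, for $a=k,\dots,0$. Inside a topic of level $k$ we have $\Delta=0$, and we take $x=0$.

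A topic $X$ of level $a<k$ is a union of topics of level $a+1$, which we call its parts. The values on each part may be shifted by any integer. For $u,v$ in different parts, $\Delta(u,v)>0$ holds only along an arc of the kernel-DAG of level $a+1$. Shifting the parts far apart in topological order therefore ensures (i) on $X$.

If the tight pairs do not connect $X$, let $Y$ be one of their components. It is a union of parts. Among the pairs $u\in Y$, $v\in X\setminus Y$, choose one minimizing $|x_v-x_u-\Delta(u,v)|$, and shift $Y$ to make that pair tight. By minimality, none of the quantities $x_v-x_u-\Delta(u,v)$ passes from one strict sign to the other. So (i) is preserved, and no tight pair is lost. The number of components drops, and repeating this step gives (ii).

Tight pairs now connect $V$, and $|\Delta|\le k$. After a translation we thus have $0\le x_u\le km$. Put $t_a=a-1$ and

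$$y_{uv}=\min(x_u+\rho(u,v),\ x_v+\rho(v,u))-1.$$

The pattern (2) is then

$$\ell(u,v)=\max\bigl(0,\ \min(\rho(u,v),\ \rho(v,u)+x_v-x_u)\bigr).$$

So $\ell\le\rho$, with equality on tight pairs and, by (i), on pairs with $\Delta>0$.

By (ii), each topic of level $a$ stays strongly connected in the $a$-th graph of $\ell$. Every arc of the enlarged $G_a$ between different topics has $\Delta>0$, so it is retained. Hence $\ell$ and $\rho$ have the same topics and kernel-DAGs.

The scale $(x,t)$ is integral, so all widths are at least $1$. Lemma 2 with $K=m$ and $W=km$ finishes the proof. $\square$

### 6.3 Remarks

*Prescribed thresholds.* Algorithm 1 places its thresholds close together. If all $k$ values are fixed in advance, the absence of an obstruction is still necessary, but we do not claim that it is sufficient. Our lower bounds concern worst-case patterns, and we make no claim about typical text.

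*Higher-order similarity.* The algorithm of [6] also applies $sim_A$ to sets or bags of similar terms. These form a weighted collection in our sense. The necessary condition in Theorem 1 and the margin bound in Theorem 3 therefore hold at every order. Our constructions are for first-order similarity.

## 7. CONCLUSIONS

We characterized the nested graphs that asymmetric similarity can produce with freely chosen thresholds. For a fixed number of levels, each level multiplies the worst-case number of documents by $m$ and divides the attainable margin by $m$. No such growth in the exponent occurs for Jaccard similarity, or for the kernel-DAGs alone.

Three questions remain open. We do not know the optimal size in Theorem 7. Our bounds for rankings differ by a factor $2^{O(m)}$. Finally, it would be interesting to determine the complexity of deciding realizability when all the thresholds are prescribed.
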